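# Sharp convergence orders of ADMM for frictionless contact with a Sobolev regular pressure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations the alternating direction method of multipliers (ADMM) needs to reach the discretization error in frictionless contact. We consider a clamped polyhedral body in two or three dimensions, with a flat contact surface whose edge stays out of contact. We use linear elements on quasi-uniform meshes (Delaunay on that surface) and a lumped surface mass matrix. Suppose that the pressure is in $H^s$ and the initial and final gaps are in $H^{1+s}$, $0<s<1$. We prove that the energy error of the $k$-th iterate is $O(t_k^{-1/2-s})$ plus a discretization term, uniformly in the mesh size. Here $t_k$ is the sum of the penalties used so far, which are constant or increase slowly by stages. The exponent cannot be improved. With the regularity of a Hertz pressure, the orders are arbitrarily close to $k^{-3/2}$ for a constant penalty and to $k^{-3}$ for a doubling penalty.

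**Keywords:** Linear elasticity, unilateral contact, ADMM, penalty parameter, mesh-independent convergence.

## 1 Introduction

ADMM reduces a frictionless contact problem to a sequence of linear elasticity problems and nodal projections [7, 10]. Its speed depends on a penalty parameter $r$. Koko [11] proposed the automatic choice $r^*=(\lambda_m\lambda_M)^{-1/2}$, where $\lambda_m$ and $\lambda_M$ are the extreme eigenvalues of the contact compliance matrix. On a mesh of size $h$, $r^*$ is of order $h^{-1/2}$, and the linear convergence theory [6, 11] predicts $O(h^{-1/2})$ iterations per digit. In the experiments of [11], however, $r^*$ is computed on a coarse mesh and then frozen, and the iteration counts hardly change under refinement. This raises a question: *what is the convergence order with a mesh-independent penalty, and is the fine-mesh value $r^*$ really the best way to reach the discretization error?*

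The general theory gives a partial answer. The $O(1/k)$ bound of He and Yuan [8] corresponds to $k^{-1/2}$ in the energy norm, for averaged iterates. With varying penalties, Xu [16] and Tian and Yuan [15] obtain $O(1/k^2)$ bounds, which correspond to $k^{-1}$. Variable penalties for finite element problems are studied in [1], and nodewise penalties give fast convergence once the active set is identified [17]. These results do not exploit Sobolev regularity of the pressure. For linear equations, regularity is converted into algebraic rates by spectral calculus [5], but the contact projection does not commute with the compliance matrix. For the penalty approximation of contact, which involves no iteration, the order $1/2+s$, $s\le1/2$, is proved in [3].

Under hypotheses (H1)–(H3) below, we prove that a pressure in $H^s$ gives the order $k^{-1/2-s}$ for any constant penalty, and $k^{-1-2s}$ when the penalty is doubled at suitable intervals. These bounds hold for the last iterate, down to the discretization error, and they are sharp. They require neither strict complementarity nor regularity of the free boundary. For $H^2$ displacements and $s>1/2$, the error $O(h)$ is reached in $O(h^{-1/(1+2s)})$ iterations, nearly $h^{-1/3}$ for a Hertz pressure. From the same starting point, $r^*$ needs at least $ch^{-1/2}$ iterations, unless the starting gap is already exact.

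Increasing the penalty is a known device [16]. What is new, to our knowledge, is the gain from regularity. It comes from a bound on the oscillation of the multiplier, measured through a positivity preserving filter.

Section 2 states the problem and the algorithm. Section 3 contains the finite dimensional estimates, and Section 4 the convergence proof. Penalty selection is discussed in Section 5, and sharpness in Section 6.

## 2 The model problem and ADMM algorithm

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedron, clamped on a polygonal part $\Gamma_D$ of its boundary with positive measure. The candidate contact surface $\Gamma_C$ is an open segment or Lipschitz polygon in one face, with $\overline\Gamma_C\cap\overline\Gamma_D=\emptyset$. The elasticity tensor is constant, symmetric and positive definite. Let $a$ be the associated bilinear form on $V=\{\mathbf v\in H^1(\Omega)^d:\mathbf v=0\text{ on }\Gamma_D\}$.

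Given a load $\mathbf f\in V'$ and an initial gap $g$, the displacement $\mathbf u$, the pressure $\lambda$ and the final gap $w=g-\mathbf u_n$ satisfy

$$a(\mathbf u,\mathbf v)=\mathbf f(\mathbf v)-\int_{\Gamma_C}\lambda\mathbf v_n\quad\forall\mathbf v\in V,\qquad \lambda\ge0,\quad w\ge0,\quad\lambda w=0. \tag{2.1}$$

We write $\|\cdot\|_\sigma$ for the norm of $H^\sigma(\Gamma_C)$, and we make the following assumptions.

* **(H1)** For some $s\in(0,1)$, $\lambda\in H^s(\Gamma_C)$ and $g,w\in H^{1+s}(\Gamma_C)$.
* **(H2)** The (continuous) function $w$ is positive on $\partial\Gamma_C$. Thus the contact set $\mathcal C=\{w=0\}$ is compact in $\Gamma_C$.
* **(H3)** The meshes are simplicial, shape regular, quasi-uniform, and resolve $\Gamma_D$ and $\Gamma_C$. If $d=3$, the induced triangulation of $\Gamma_C$ is Delaunay.

For smooth $g$, (H1) follows from the usual assumption $\mathbf u\in H^{3/2+s}(\Omega)^d$.

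Let $V_h\subset V$ be the piecewise linear finite element space, $I_h$ the nodal interpolation, and $R_h$ the $a$-orthogonal projection onto $V_h$. The discretization error is measured by

$$\varepsilon_h=h^{1/2+s}+\|\mathbf u-R_h\mathbf u\|_{1,\Omega},$$

which tends to zero with $h$. As in [11], $\mathbf A$ is the stiffness matrix, $\mathbf N$ extracts the normal components at the nodes of $\overline\Gamma_C$, $\mathbf M$ is the lumped mass matrix of $\Gamma_C$, and $\mathbf g=I_hg$. The compliance matrix $S=\mathbf N\mathbf A^{-1}\mathbf N^\top\mathbf M$ has extreme eigenvalues $\lambda_m$ and $\lambda_M$.

The iterations are grouped in stages. Stage $j\ge0$ consists of $n_j$ iterations with penalty $r_j$, and starts at $k_j=n_0+\dots+n_{j-1}$.

---

**Algorithm 1** ADMM with a staged penalty

**Initialization.** $\lambda^0=0$ and $p^0=\min(0,\mathbf g)$.

**Iteration $k\ge0$.** Take $r=r_j$, where $k_j\le k<k_{j+1}$.

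* **Step 1.** Solve $(\mathbf A+r\mathbf N^\top\mathbf M\mathbf N)\mathbf u^{k+1}=\mathbf f+\mathbf N^\top\mathbf M(rp^k-\lambda^k)$.
* **Step 2.** Set $p^{k+1}=\min(\mathbf g,\mathbf N\mathbf u^{k+1}+\lambda^k/r)$.
* **Step 3.** Set $\lambda^{k+1}=\lambda^k+r(\mathbf N\mathbf u^{k+1}-p^{k+1})$.

---

Set $\tau_j=r_jn_j$, and let $t_k$ be the sum of the penalties of the first $k$ iterations. Fix $\Lambda\ge1/r_0$ with $\Lambda\ge\lambda_M$ for all $h$, which is possible by the trace theorem. Let $\beta=10^5$; this value is not optimized. A schedule $(r_j,n_j)$ is *admissible* if it is independent of $h$ and, for some $j_0$,

$$r_j\le r_{j+1}\le2r_j,\quad 4\tau_j\le\tau_{j+1}\le8\tau_j\quad(j\ge0),\qquad n_j\ge\beta\Lambda r_j\quad(j\ge j_0). \tag{2.2}$$

Here are three examples, with any $r_0>0$.

| Schedule | $r_j$ | $n_j$ | Order of $t_k$ |
|---|---|---|---|
| (a) constant | $r_0$ | $4^j$ | $k$ |
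| (b) doubling | $2^jr_0$ | $2^jn_0$, with $n_0\ge\beta\Lambda r_0$ | $k^2$ |
| (c) doubling without spectral data | $2^jr_0$ | $(j+1)2^j$ | $k^2/\log(k+1)$ |

Schedule (a) is the algorithm of [11]. Throughout, $h$ is sufficiently small. The constants $c$, $C$ and those implied by $\simeq$ may depend on the data, $s$, the schedule and the mesh regularity, but not on $h$, $k$ or $j$. In particular, $t_{k+1}\simeq\tau_j$ when $k$ belongs to stage $j$.

## 3 Finite dimensional estimates

### 3.1 Pure dual form

Let $W_h$ be the space of continuous piecewise linear functions on $\overline\Gamma_C$, identified with nodal vectors. Products and positive parts in $W_h$ are taken nodewise. We use the inner product $(y,z)=y^\top\mathbf Mz$, whose norm satisfies $\|z\|\simeq\|z\|_0$. For a symmetric bilinear form $B$, we write $B[z]=B(z,z)$.

The operator $S$ is self-adjoint and positive definite. Set $|z|_-^2=(Sz,z)$ and $|z|_+^2=(S^{-1}z,z)$. The latter is the least energy of a discrete field with normal trace $z$. The trace theorem and the Scott–Zhang extension [14] therefore give

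$$|z|_+\simeq\|z\|_{1/2}. \tag{3.1}$$

It follows that $\lambda_M\simeq1$, $\lambda_m\simeq h$ and $r^*\simeq h^{-1/2}$. Changing the unit of stress, we assume $\Lambda=1$. Then $r_j\ge1$ and $|z|_-\le\|z\|\le|z|_+$.

Introduce $b=\mathbf g-\mathbf N\mathbf A^{-1}\mathbf f$ and

$$w^k=\mathbf g-p^k,\qquad v^k=\mathbf g-\mathbf N\mathbf u^{k+1},\qquad\rho^k=r(w^k-v^k),\qquad\mu^k=\lambda^k+\rho^k.$$

Step 1 reads $\mathbf A\mathbf u^{k+1}=\mathbf f-\mathbf N^\top\mathbf M\mu^k$, and Algorithm 1 becomes

$$v^k=b+S\mu^k,\qquad\lambda^{k+1}-rw^{k+1}=\lambda^k-rv^k,\qquad\lambda^k,w^k\ge0,\quad\lambda^kw^k=0. \tag{3.2}$$

In particular, $\lambda^{k+1}=(\lambda^k-rv^k)^+$.

### 3.2 A positive filter

Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ near $\mathcal C$. By (H2), we can choose its support in an open set $\mathcal O$ in which $\Omega$ coincides with a half-space $\mathbb H$, and such that $\partial\Omega\cap\mathcal O\subset\Gamma_C$. For $y,z\in W_h$ and $h\le\ell\le1$, define

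$$E(y,z)=(Ly,z)=\int_{\Gamma_C}\nabla I_h(\chi y)\cdot\nabla I_h(\chi z),$$

$$K=(I+\ell^2L)^{-1},\qquad F(y,z)=(y-Ky,z).$$

Thus $F[z]$ measures the oscillation of $z$ near $\mathcal C$ at scales below $\ell$. All constants in this section are independent of $\ell$.

By (H3), the symmetric positive definite matrix $\mathbf M(I+\ell^2L)$ has nonpositive off-diagonal entries. Hence $K$ has nonnegative entries, and

$$F(y,z)=-(Ky,z)\le0\qquad\text{if } y,z\ge0\text{ and }yz=0. \tag{3.3}$$

For $0\le\sigma\le1$, we also have

$$F[z]=\|z-Kz\|^2+\ell^2E[Kz]\le\ell^{2\sigma}\|L^{\sigma/2}z\|^2\le C\ell^{2\sigma}\|z\|_\sigma^2. \tag{3.4}$$

The first inequality is $x/(1+x)\le x^\sigma$. The second follows by interpolation, since the $L^2$ projection onto $W_h$ is $H^1$-stable.

**Proposition 3.1** *For all $z\in W_h$,*

$$\|\chi z\|^2\le C\big(\ell^{-1}|z|_-^2+F[z]\big), \tag{3.5}$$

$$E[Sz]\le C\big(\|\chi z\|^2+|z|_-^2\big), \tag{3.6}$$

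$$F(z,Sz)\ge-C\big(\ell^2\|z\|^2+hF[z]\big). \tag{3.7}$$

PROOF. With $y=Kz$, we have $\|\chi z\|^2\le|z|_-|\chi^2y|_++\|\chi z\|F[z]^{1/2}$. By (3.1), interpolation and Poincaré's inequality,

$$|\chi^2y|_+^2\le C\|\chi y\|\,E[y]^{1/2}\le C\ell^{-1}\big(\|\chi z\|+F[z]^{1/2}\big)F[z]^{1/2}.$$

Young's inequality gives (3.5).

For the other bounds we compare with a half-space problem, localizing as in [12]. Let $y\in W_h$ be arbitrary and set

$$\mathbf U=\mathbf A^{-1}\mathbf N^\top\mathbf My,\qquad Y=I_h(\chi y),\qquad\mathbf Z=I_h(\chi\mathbf U).$$

Then $\|\mathbf U\|_{1,\Omega}\le C|y|_-$ and $\mathbf Z_n=I_h(\chi Sy)$. We extend $Y$ and $\mathbf Z$ by zero.

Let $\tilde a$ be the elasticity form on $\mathbb H$ plus the $L^2(\mathbb H)$ product. It is coercive by Korn's inequality. Define $\mathbf X=\mathbf X'+\mathbf X''$ by

$$\tilde a(\mathbf X',\mathbf v)=\int_{\partial\mathbb H}Y\mathbf v_n,\qquad\tilde a(\mathbf X'',\mathbf v)=\tilde a(\chi\mathbf U,\mathbf v)-a(\mathbf U,\chi\mathbf v)\qquad\forall\mathbf v\in H^1(\mathbb H)^d.$$

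In the second right-hand side, the terms containing both $\nabla\mathbf U$ and $\nabla\mathbf v$ cancel. After integration by parts, an $L^2$ force and an $H^{1/2}$ traction remain, with norms at most $C\|\mathbf U\|_{1,\Omega}$. Regularity in the half-space gives $\|\mathbf X''\|_{2,\mathbb H}\le C|y|_-$.

By translation invariance, $Y\mapsto\mathbf X'_n$ is a Fourier multiplier. Its quadratic form is equivalent to the squared $H^{-1/2}(\partial\mathbb H)$ norm, so its symbol is $\simeq(1+|\xi|)^{-1}$. For $\sigma\in\{0,\frac12\}$, put $P_\sigma=\|Y\|_{\sigma,\partial\mathbb H}+|y|_-$. The symbol bound and interpolation between the $H^1$ and $H^2$ estimates yield

$$\|\mathbf X\|_{3/2+\sigma,\mathbb H}+\|\mathbf X_n\|_{1+\sigma,\partial\mathbb H}\le CP_\sigma .$$

Let $\tilde V$ be the space of fields in $H^1(\mathbb H)^d$ that are affine on every element meeting $\operatorname{supp}\chi$. It contains $\mathbf Z$. For $\mathbf v\in\tilde V$, we have $\|\chi\mathbf v-I_h(\chi\mathbf v)\|_{1,\mathbb H}\le Ch\|\mathbf v\|_{1,\mathbb H}$, and the same estimate holds for $\mathbf U$. Moreover,

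$$\tilde a(\mathbf Z-\mathbf X,\mathbf v)=\tilde a(\mathbf Z-\chi\mathbf U,\mathbf v)+a\big(\mathbf U,\chi\mathbf v-I_h(\chi\mathbf v)\big)+\Big[(Y,\mathbf v_n)-\int_{\Gamma_C}Y\mathbf v_n\Big].$$

On each facet, the lumping error in brackets vanishes if either factor is constant. Subtracting facet means bounds it by $Ch^{1/2+\sigma}\|Y\|_\sigma\|\mathbf v_n\|_{1/2}$. The whole right-hand side is thus bounded by $Ch^{1/2+\sigma}P_\sigma\|\mathbf v\|_{1,\mathbb H}$.

Take a fixed cutoff $\psi$ supported in $\mathcal O$ and equal to $1$ near $\operatorname{supp}\chi$, and let $\mathbf X_h$ be the Scott–Zhang interpolant of $\mathbf X$ near $\operatorname{supp}\psi$. Then $\mathbf X+\psi(\mathbf X_h-\mathbf X)\in\tilde V$ approximates $\mathbf X$ within $Ch^{1/2+\sigma}P_\sigma$. Strang's lemma gives

$$\|\mathbf Z-\mathbf X\|_{1,\mathbb H}\le Ch^{1/2+\sigma}P_\sigma.$$

On a facet $T\subset\overline\Gamma_C$, the inverse inequality gives, for every affine $\pi$,

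$$\|\nabla(\mathbf Z_n-\mathbf X_n)\|_{0,T}\le Ch^{-1/2}|\mathbf Z_n-\mathbf X_n|_{1/2,T}+C\|\nabla(\mathbf X_n-\pi)\|_{0,T}.$$

Choosing the best $\pi$ and summing, we obtain $\|\nabla(\mathbf Z_n-\mathbf X_n)\|_0\le Ch^\sigma P_\sigma$. The case $\sigma=0$ proves (3.6). The case $\sigma=\frac12$ and the lower bound on the symbol give

$$\begin{aligned}E(y,Sy)=\int_{\Gamma_C}\nabla Y\cdot\nabla\mathbf Z_n&\ge c\|Y\|_{1/2,\partial\mathbb H}^2-C\|Y\|_0^2-CP_{1/2}\big(|y|_-+h^{1/2}E[y]^{1/2}\big)\\&\ge-C\big(\|y\|^2+hE[y]\big).\end{aligned}$$

Finally, take $y=Kz$. Since $z-y=\ell^2Ly$, we have $F(z,Sz)=|z-y|_-^2+\ell^2E(y,Sy)$. Now (3.7) follows from $\|y\|\le\|z\|$ and (3.4). $\square$

### 3.3 A reference pair

Let $\phi_i$ be the nodal basis of $W_h$, and set $\hat\lambda_i=\int\lambda\phi_i/\int\phi_i$. Following [2], let $\hat w_i$ be the mean of $w$ over a ball of radius $ch$ centered at the node $x_i$ and contained in its patch. On $\partial\Gamma_C$, set $\hat w_i=w(x_i)$. Both vectors are nonnegative, and the standard approximation estimates give

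$$\|\hat\lambda\|_s\le C,\qquad\|\lambda-\hat\lambda\|_0+h\|\hat\lambda\|_1\le Ch^s,\qquad\|w-\hat w\|_0+h\|w-\hat w\|_1\le Ch^{1+s}. \tag{3.8}$$

At the nodes where $\chi\ne1$, we have $\hat\lambda_i=0$ and $\hat w_i\ge c$.

Since $(\hat\lambda,z)=\int\lambda z$ for $z\in W_h$, the discrete displacement under the pressure $\hat\lambda$ is $R_h\mathbf u$. Therefore

$$\delta:=b+S\hat\lambda-\hat w=(\mathbf g-g)+(\mathbf u-R_h\mathbf u)_n+(w-\hat w),$$

and $|\delta|_+\le C\varepsilon_h$.

The next proposition uses complementarity to combine the regularity of $\lambda$ and $\nabla w$, in the spirit of Drouet and Hild [4].

**Proposition 3.2** *We have $(\hat\lambda,\hat w)\le Ch^{1+2s}$ and*

$$F[\hat\lambda]\le C\ell^{2s},\qquad\|\hat w-K\hat w\|\le C\ell^{1+s},\qquad|F(\hat\lambda,\hat w)|\le C\ell^{1+2s}. \tag{3.9}$$

PROOF. Since $\lambda\nabla w=0$ almost everywhere, for a small shift $\zeta$ and almost every $x\in\mathcal C$ we have

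$$\lambda(x)|\nabla w(x+\zeta)|\le|\lambda(x+\zeta)-\lambda(x)|\,|\nabla w(x+\zeta)-\nabla w(x)|.$$

Using (H1), and then integrating along the shift, we get

$$\int_{\mathcal C}\lambda(x)|\nabla w(x+\zeta)|\,dx\le C|\zeta|^{2s},\qquad\int_{\mathcal C}\lambda(x)w(x+\zeta)\,dx\le C|\zeta|^{1+2s}.$$

Near $\mathcal C$,

$$\hat w(x)\le Ch^{1-d}\int_{|\zeta|\le Ch}w(x+\zeta)\,d\zeta,\qquad|\nabla\hat\lambda(x)|\le Ch^{-d}\int_{|\zeta|\le Ch}\lambda(x-\zeta)\,d\zeta.$$

Hence $(\hat\lambda,\hat w)=\int\lambda\hat w\le Ch^{1+2s}$ and, with (3.8),

$$|E(\hat\lambda,\hat w)|\le\int|\nabla\hat\lambda||\nabla w|+\|\hat\lambda\|_1\|\hat w-w\|_1\le Ch^{2s-1}. \tag{3.10}$$

Next consider the linear map $w\mapsto\hat w$ for an arbitrary function $w$. The values on $\partial\Gamma_C$ play no role in $L\hat w$, and $\|L^{1/2}\hat w\|\le C\|w\|_1$. Also,

$$(L\hat w,z)=\int\nabla\big(I_h(\chi\hat w)-\chi w\big)\cdot\nabla I_h(\chi z)-\int\Delta(\chi w)\,I_h(\chi z)\le C\|w\|_2\|z\|,$$

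by the approximation and inverse inequalities. Interpolation and (H1) give $\|L^{(1+s)/2}\hat w\|\le C$ for the exact gap. By (3.4) and (3.8), $\|L^{s/2}\hat\lambda\|\le C$. The first two bounds in (3.9) follow.

More generally, $|(\varphi(\ell^2L)\hat\lambda,\hat w)|\le C\ell^{1+2s}$ whenever $|\varphi(x)|\le x^{1/2+s}$. If $s\le\frac12$, take $\varphi(x)=x/(1+x)$. If $s>\frac12$, take $\varphi(x)=x/(1+x)-x$, and note that $\ell^2|E(\hat\lambda,\hat w)|\le C\ell^{1+2s}$ by (3.10) and $h\le\ell$. $\square$

## 4 Convergence

### 4.1 Energy estimates

Set

$$\eta^k=\lambda^k-\hat\lambda,\qquad q^k=w^k-\hat w,\qquad\nu^k=\mu^k-\hat\lambda,\qquad e^k=v^k-\hat w=S\nu^k+\delta.$$

Note that $|\nu^k|_-$ is the energy norm of $\mathbf u^{k+1}-R_h\mathbf u$. By (3.2), we have $\eta^{k+1}-rq^{k+1}=\eta^k-re^k$, $rq^k=re^k+\rho^k$ and $\nu^k=\eta^k+\rho^k$. Expanding squares gives, for every symmetric bilinear form $B$,

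$$B[\eta^{k+1}]+r^2B[q^{k+1}]+B[\rho^k]=B[\eta^k]+r^2B[q^k]+2r\big(B(\eta^{k+1},q^{k+1})-B(\nu^k,e^k)\big). \tag{4.1}$$

This identity remains valid if $(\hat\lambda,\hat w)$ is replaced by any other pair. In every one-step relation below, both sides are evaluated with the penalty of step $k$.

Fix $\varepsilon=C\varepsilon_h\ge\varepsilon_h$ such that $|\delta|_+^2+2(\hat\lambda,\hat w)\le\varepsilon^2$. We have

$$2(\nu^k,e^k)=|\nu^k|_-^2+|e^k|_+^2-|\delta|_+^2,\qquad(\eta^{k+1},q^{k+1})\le(\hat\lambda,\hat w)-(\lambda^{k+1},\hat w).$$

Thus (4.1) with $B=(\cdot,\cdot)$ gives a perturbed form of the classical ADMM estimate,

$$\Phi^{k+1}+D^k\le\Phi^k+r\varepsilon^2, \tag{4.2}$$

where

$$\Phi^k=\|\eta^k\|^2+r^2\|q^k\|^2,\qquad D^k=\|\rho^k\|^2+r\big(|\nu^k|_-^2+|e^k|_+^2+2(\lambda^{k+1},\hat w)\big).$$

To control the last iterate we use a variant of the Douglas–Rachford envelope [13],

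$$G^k=\tfrac12|e^k|_+^2+(\lambda^k,\hat w)-(e^k,\rho^k)+2\|\rho^k\|^2.$$

It satisfies

$$\tfrac14|e^k|_+^2+\|\rho^k\|^2\le G^k\le|e^k|_+^2+(\lambda^k,\hat w)+3\|\rho^k\|^2. \tag{4.3}$$

Let $\Phi_j$ and $G_j$ be the values at $k=k_j$ with penalty $r_j$. Let $D_j$ be the sum of $D^k$ over stage $j$, and set $Z_j=\tau_jG_j$.

**Proposition 4.1** *We have $G^{k+1}\le G^k-\|\rho^{k+1}\|^2/(2r)$ and $G_{j+1}\le4G_j$. For $j\ge j_0$,*

$$Z_{j+1}\le64D_j+\tfrac1{128}Z_j, \tag{4.4}$$

$$\Phi_{j+1}+\tfrac1{200}Z_{j+1}+\tfrac12D_j\le\Phi_j+\tfrac1{200}Z_j+\tau_j\varepsilon^2. \tag{4.5}$$

PROOF. Let $\Delta$ denote the increment from $k$ to $k+1$ at fixed $r$. From (3.2),

$$\Delta\lambda-r\Delta w=\rho^k,\qquad\Delta\lambda=r(w^{k+1}-v^k)=\rho^{k+1}+r\Delta v,$$

$$\Delta\mu+r\Delta v=\Delta\lambda+r\Delta w,\qquad\Delta\mu-r\Delta v=2\rho^{k+1}-\rho^k.$$

Since $(\Delta\lambda,\Delta w)\le0$, we get $\|2\rho^{k+1}-\rho^k\|^2+4r|\Delta v|_+^2\le\|\rho^k\|^2$. This implies the known monotonicity of the residual [9, 1],

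$$\|\rho^{k+1}\|^2+2r|\Delta v|_+^2\le\|\rho^k\|^2. \tag{4.6}$$

Since $(w^{k+1},\Delta\lambda)\le0$, we also have $(v^k,\Delta\lambda)\le-\|\rho^{k+1}+r\Delta v\|^2/r$. Hence

$$\begin{aligned}\Delta\big(G-2\|\rho\|^2\big)&=\tfrac12|\Delta v|_+^2+(v^k,\Delta\lambda)-(\Delta v,\rho^{k+1})\\&\le\tfrac12|\Delta v|_+^2-\tfrac1r\|\rho^{k+1}\|^2-3(\Delta v,\rho^{k+1})-r\|\Delta v\|^2\\&\le4r|\Delta v|_+^2-\tfrac1{2r}\|\rho^{k+1}\|^2.\end{aligned}$$

Adding twice (4.6) proves the first assertion.

To change the penalty, write

$$G^k=\tfrac12|b+S\lambda^k-\hat w|_+^2+(\lambda^k,\hat w)+\big((2I-\tfrac12S)\rho^k,\rho^k\big),\qquad\rho^k=r(I+rS)^{-1}(w^k-b-S\lambda^k).$$

Passing from $r_j$ to $r_{j+1}$ at most doubles each component of $\rho^k$ in an eigenbasis of $S$. It therefore multiplies $G^k$ by at most $4$.

Now sum (4.3) over $k_j<k<k_{j+1}$. The first assertion bounds the sum of the $\|\rho^k\|^2$ by $2r_jG_j$, so that

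$$\tfrac14(n_j-1)G_{j+1}\le D_j/r_j+6r_jG_j.$$

By (2.2), $Z_{j+1}\le64D_j+384Z_j/\beta$, which gives (4.4).

By (4.3), $\|q^k\|^2\le8G^k$. The change of penalty thus increases $\Phi$ by at most $8r_{j+1}^2G_{j+1}\le8Z_{j+1}/\beta$, and

$$\Phi_{j+1}+D_j\le\Phi_j+\tau_j\varepsilon^2+8Z_{j+1}/\beta.$$

Adding (4.4) divided by $128$ gives (4.5). $\square$

Let $J$ be the last stage such that $\tau_J^{1+2s}\varepsilon^2\le1$. It tends to infinity as $h\to0$. On any fixed number of stages, $\Phi_j$, $D_j$ and $Z_j$ are bounded uniformly in $h$, because $\Phi_0\le C$, $G_0\le3D^0$ and $\Phi_{j+1}\le4(\Phi_j+\tau_j\varepsilon^2)$. Summing (4.5), we obtain

$$\max_{j\le J}\Phi_j+\sum_{j\le J}D_j\le C. \tag{4.7}$$

### 4.2 Oscillation and concentration of the multiplier

Our aim is to bound $\Xi_j=1+\max_{i\le j}\tau_i^{2s}\Phi_i$. For $k$ in a stage $i\le j\le J$, (4.2) and (4.7) give

$$D_i\le\Xi_j\tau_i^{-2s},\qquad\|\eta^{k+1}\|+\|\nu^k\|\le C\min\big(1,\Xi_j^{1/2}\tau_i^{-s}\big). \tag{4.8}$$

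Let $\kappa\ge1$ be a constant to be chosen. Constants depending on it are written $C_\kappa$. For a given $j\le J$, we use the filter with

$$\ell=\kappa/\tau_j.$$

Then $\varepsilon^2\le\ell^{1+2s}$, and in particular $h\le\ell$. We denote by $\|\cdot\|_{\rm out}$ the norm $\|\cdot\|$ restricted to the nodes where $\chi\neq1$.

**Proposition 4.2** *There is $j_1\ge j_0$, depending on $\kappa$ but not on $h$, such that for $j_1\le j\le J$ and $k<k_{j+1}$,*

$$F[\nu^k]\le C_\kappa\tau_j^{-2s}\,\Xi_j^{1/2}, \tag{4.9}$$

$$\|\lambda^k\|_{\rm out}^2\le C\ell^{-1}(\lambda^k,\hat w)+C_\kappa\tau_j^{-2s}\gamma_j\Xi_j, \tag{4.10}$$

*where $\gamma_j\ge0$ and $\sum_{j\le J}\gamma_j\le C$.*

PROOF. Take $j_1$ large enough that $\ell\le1$. Apply (4.1) with $B=F$ and the pair $(0,\hat w)$. With $\Psi^k=F[\lambda^k]+r^2F[q^k]$, it reads

$$\Psi^{k+1}+F[\rho^k]=\Psi^k+2r\big(F(\lambda^{k+1},q^{k+1})-F(\mu^k,e^k)\big).$$

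By (3.3), $F(\lambda^{k+1},w^{k+1})\le0$. Hence, by (3.9),

$$F(\lambda^{k+1},q^{k+1})\le-F(\hat\lambda,\hat w)-F(\eta^{k+1},\hat w)\le C\big(\ell^{1+2s}+\ell^{1+s}\|\eta^{k+1}\|\big).$$

By (3.4) and (3.6), $F[S\nu^k]\le C\ell^2\|\nu^k\|^2$ and $F[\delta]\le C\ell\varepsilon^2\le C\ell^{2+2s}$. Using (3.7) and the Cauchy–Schwarz inequality for $F$, we get

$$\begin{aligned}-F(\mu^k,e^k)&=-F(\nu^k,S\nu^k)-F(\hat\lambda,S\nu^k)-F(\mu^k,\delta)\\&\le C\big(\ell^2\|\nu^k\|^2+hF[\nu^k]+\ell^{1+s}\|\nu^k\|+\ell F[\mu^k]+\ell^{1+2s}\big).\end{aligned}$$

Moreover, $F[\mu^k]+F[\nu^k]\le C(F[\lambda^k]+F[\rho^k]+\ell^{2s})$. Set $\theta_i=\ell^{2s}+\ell^s\Xi_j^{1/2}\tau_i^{-s}$. With (4.8), we obtain in stage $i\le j$

$$\Psi^{k+1}+F[\rho^k]\le\Psi^k+Cr_i\ell\big(F[\lambda^k]+F[\rho^k]+\theta_i\big). \tag{4.11}$$

We have $r_i\ell\le\kappa/n_j$, and $n_j\to\infty$ by (2.2). Increasing $j_1$, we may assume that $Cr_i\ell\le\frac18$ in (4.11).

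At the first step of a stage $i\ge1$, the change of penalty increases $\Psi^k$ by at most

$$\tfrac34r_i^2F[q^k]=\tfrac34F[\rho^k+r_ie^k]\le\tfrac78F[\rho^k]+6r_i^2F[e^k]\le\tfrac78F[\rho^k]+C\tau_i\ell\theta_i.$$

Here we used $F[e^k]\le C\ell\theta_i$ and $r_i^2\le C\tau_i$. All the terms in $F[\rho^k]$ are therefore absorbed by the left-hand side of (4.11).

Since $q^0$ is bounded in $H^1(\Gamma_C)$, we have $\Psi^0\le C\ell^2$. Furthermore $\sum_{i\le j}\tau_i\ell\le2\kappa$ and, because $s<1$,

$$\sum_{i\le j}\tau_i\ell\theta_i\le C_\kappa\tau_j^{-2s}\Xi_j^{1/2}.$$

The discrete Gronwall lemma bounds $\Psi^k$ by $C_\kappa\tau_j^{-2s}\Xi_j^{1/2}$. By (4.11), $F[\rho^k]$ obeys the same bound. This proves (4.9).

For (4.10), note that $0\le\lambda^{k+1}\le\lambda^k+r|e^k|$ at every node, since $\hat w\ge0$. As $d\le3$, $H^{1/2}(\Gamma_C)$ embeds in $L^4(\Gamma_C)$. The lumped and exact $L^4$ norms are equivalent on $W_h$, so the Cauchy–Schwarz inequality in each stage gives

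$$\|\lambda^k\|_{L^4}\le C\sum_{i\le j}(\tau_iD_i)^{1/2}.$$

By Hölder's inequality and (4.8),

$$\ell^2\|\lambda^k\|_{L^4}^4\le C_\kappa\sum_{i\le j}(\tau_i/\tau_j)^{1+s}D_i^2\le C_\kappa\tau_j^{-2s}\gamma_j\Xi_j,\qquad\gamma_j:=\sum_{i\le j}(\tau_i/\tau_j)^{1-s}D_i.$$

The sum of the $\gamma_j$ is bounded by (4.7). To conclude, use $x^2\le x/\ell+\ell^2x^4$ for $x\ge0$, and recall that $\hat w\ge c$ at the nodes where $\chi\ne1$. $\square$

### 4.3 The convergence order

Let $j_1\le j\le J$ and $k_j<k<k_{j+1}$. We have $\eta^k=\nu^k-\rho^k$ at all nodes, and $\eta^k=\lambda^k$ where $\chi\neq1$. By (3.5) and Proposition 4.2,

$$\begin{aligned}\Phi^k&\le4\|\rho^k\|^2+2r_j^2|e^k|_+^2+2\|\chi\nu^k\|^2+\|\lambda^k\|_{\rm out}^2\\&\le4r_jD^k+\frac C{r_j\ell}\big(D^k+D^{k-1}\big)+C_\kappa\tau_j^{-2s}\big(\Xi_j^{1/2}+\gamma_j\Xi_j\big).\end{aligned}$$

For each such $k$, $\Phi_{j+1}\le4(\Phi^k+\tau_j\varepsilon^2)$. Average over these $n_j-1\ge n_j/2$ values of $k$, and use (4.8) and $\tau_{j+1}^{2s}\le64\tau_j^{2s}$. We obtain

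$$\tau_{j+1}^{2s}\Phi_{j+1}\le256\Big(\frac8\beta+\frac C\kappa\Big)\Xi_j+C_\kappa\big(\Xi_j^{1/2}+\gamma_j\Xi_j\big).$$

We now fix $\kappa$ so that the first coefficient is at most $\frac12$. Young's inequality then gives

$$\Xi_{j+1}\le(1+C\gamma_j)\max(\Xi_j,C).$$

Since $\Xi_{j_1}\le C$ and $\sum\gamma_j\le C$, we conclude that

$$\Xi_{J+1}\le C. \tag{4.12}$$

For $j_0\le j\le J$, (4.4) and (4.8) now give $\tau_{j+1}^{2s}Z_{j+1}\le C+\frac12\tau_j^{2s}Z_j$. Thus $\Phi_j+Z_j\le C\tau_j^{-2s}$ for $j\le J+1$. For the later stages we sum (4.5) from $J+1$, noting that $\tau_{J+1}^{-2s}<\tau_{J+1}\varepsilon^2$. In all cases,

$$\Phi_j+Z_j\le C\big(\tau_j^{-2s}+\tau_j\varepsilon^2\big).$$

For $k$ in stage $j$, we have $G^k\le G_j$ and $|\nu^k|_-\le|e^k|_++\varepsilon$. By (4.2) and (4.3),

$$|\nu^k|_-+\|\rho^k\|+\tau_j^{-1/2}\|\eta^{k+1}\|\le C\big(\tau_j^{-1/2-s}+\varepsilon\big). \tag{4.13}$$

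Finally, $\|\lambda-\hat\lambda\|_0\le Ch^s\le C(\tau_j^{-s}+\tau_j^{1/2}\varepsilon_h)$. We have proved the main result.

**Theorem 4.3 (Convergence order)** *Assume (H1)–(H3), and let the schedule be admissible. There are $C,h_0>0$ such that, for all $h\le h_0$ and $k\ge1$, Algorithm 1 satisfies*

$$\|\mathbf u-\mathbf u^k\|_{1,\Omega}+t_k^{-1/2}\|\lambda-\lambda^k\|_0\le C\big(t_k^{-1/2-s}+\varepsilon_h\big).$$

## 5 Penalty parameter selection

Inserting the values of $t_k$ in Theorem 4.3 gives the following result.

**Corollary 5.1 (Iteration counts)** *Under (H1)–(H3), for small $h$,*

$$\|\mathbf u-\mathbf u^k\|_{1,\Omega}\le C\varepsilon_h+C\begin{cases}k^{-1/2-s}&\text{for schedule (a)},\\ k^{-1-2s}&\text{for schedule (b)},\\ k^{-1-2s}\log^{1/2+s}(k+1)&\text{for schedule (c)}.\end{cases}$$

*If in addition $s\ge\frac12$ and $\mathbf u\in H^2(\Omega)^d$, then $\varepsilon_h\le Ch$. Schedule (b) then reaches the error $O(h)$ with $O(h^{-1/(1+2s)})$ iterations and $O(\log(1/h))$ matrix factorizations. For schedule (c), the bound on the iterations is multiplied by $\log^{1/2}(1/h)$.*

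Case (a) covers a penalty computed once on a coarse mesh. We now compare with a penalty that is large from the start.

**Proposition 5.2** *Assume (H1)–(H3) and $w\neq g^+$. There are $c,h_0>0$, independent of $r$, such that Algorithm 1 with any constant penalty $r$ satisfies*

$$\|\mathbf u-\mathbf u^k\|_{1,\Omega}\ge c\qquad\text{for }h\le h_0\text{ and }1\le k\le cr.$$

PROOF. Repeat the derivation of (4.2) with the pair $(0,w^0)$ in place of $(\hat\lambda,\hat w)$. Then $\Phi^0=0$, and $\varepsilon$ is replaced by $|b-w^0|_+\le C$. Summation gives

$$r^2\|w^{k-1}-w^0\|^2+\|\rho^{k-1}\|^2\le Ckr,$$

so that $\|v^{k-1}-w^0\|\le C(k/r)^{1/2}$. By the trace theorem,

$$\|w-g^+\|_0\le C\|\mathbf u-\mathbf u^k\|_{1,\Omega}+C(k/r)^{1/2}+\|g-\mathbf g\|_0+\|g^+-w^0\|_0.$$

The left-hand side is positive, and the last two terms tend to zero with $h$. $\square$

Thus $r^*$, computed on the fine mesh, needs at least $ch^{-1/2}$ iterations to reach even a fixed small tolerance. For $s>\frac12$ and $\mathbf u\in H^2(\Omega)^d$, the doubling schedules reach the error $O(h)$ asymptotically sooner. The last penalty used by (b) is of order $h^{-1/(1+2s)}$. This is the order of $r^*$ on a coarser mesh, of size $h^{2/(1+2s)}$.

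## 6 Sharpness

We show that a higher convergence order would force a smoother pressure.

**Theorem 6.1 (Sharpness)** *Let $0<s_0\le1$. Assume (H2), (H3), and (H1) for all $s<s_0$. Suppose that $\lambda\notin H^{s_0}(\omega)$ for some Lipschitz domain $\omega\subset\mathcal C$. Then, for every admissible schedule and every $\alpha>\frac12+s_0$,*

$$\sup_{k\ge1}\ t_k^\alpha\,\limsup_{h\to0}\|\mathbf u-\mathbf u^k\|_{1,\Omega}=\infty.$$

PROOF. Suppose that the supremum is finite. Taking $s<s_0$ close to $s_0$, we can choose $s'\ne1$ such that

$$s_0<s'\le\min\Big(\frac{2\alpha s}{1+2s},\ s+\frac12\Big).$$

Fix $k$ and put $t=t_{k+1}$. Then $\limsup_h|\nu^k|_-\le Ct^{-\alpha}$. Since $2\alpha>1+2s$, there is $j\ge j_1$ with $k<k_{j+1}$ and $\tau_j\simeq t^{2\alpha/(1+2s)}$. For small $h$ we have $j\le J$. By (3.5), (4.9) and (4.12),

$$\limsup_h\|\chi\nu^k\|^2\le C\big(\tau_jt^{-2\alpha}+\tau_j^{-2s}\big)\le Ct^{-2s'}.$$

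With (3.6) and the bound on $\rho^k$ in (4.13), this gives

$$\limsup_h\big(\|\nabla S\nu^k\|_{0,\omega}+\|\eta^k\|_{0,\omega}\big)\le Ct_{k+1}^{-s'}. \tag{6.1}$$

For each $k$, $v^k$ is bounded in $H^{1/2}(\Gamma_C)$. Along a diagonal subsequence of meshes, $v^k\to v_*^k$ in $L^2(\Gamma_C)$ for all $k$. The nodal positive part is uniformly Lipschitz in $L^2$, and converges to the positive part on interpolants of smooth functions. By density and induction, $\lambda^k\to\lambda_*^k$ in $L^2(\Gamma_C)$, where

$$\lambda_*^0=0,\qquad\lambda_*^{k+1}=(\lambda_*^k-rv_*^k)^+.$$

Now $v^k-S\nu^k=\hat w+\delta$ converges to $w$, which vanishes on $\omega$. Hence (6.1) yields

$$\|\nabla v_*^k\|_{0,\omega}+\|\lambda_*^k-\lambda\|_{0,\omega}\le Ct_{k+1}^{-s'}.$$

Taking the positive part does not increase the $L^2$ norm of the gradient. Summing over the iterations, we get $\|\lambda_*^{k_j}\|_{1,\omega}\le C(1+\tau_j^{1-s'})$.

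If $s'>1$, it follows that $\lambda\in H^1(\omega)$. If $s'<1$, interpolation gives

$$\|\lambda_*^{k_{j+1}}-\lambda_*^{k_j}\|_{s_0,\omega}\le C\tau_j^{s_0-s'},$$

which is summable in $j$. In both cases $\lambda\in H^{s_0}(\omega)$, a contradiction. $\square$

### 6.1 Example: Hertz pressure

Let $\overline\Gamma_C$ lie in the interior of a face, let $\mathbf f=0$, and let $\omega=\{|x-x_0|<R\}$ be a ball of that face with $\overline\omega\subset\Gamma_C$. For $s_0\in(0,1]$, $s_0\ne\frac12$, set

$$\lambda=(R^2-|x-x_0|^2)^{s_0-1/2}\,\mathbf 1_\omega,\qquad w=\big((|x-x_0|^2-R^2)^+\big)^2.$$

Define $\mathbf u$ by the linear equation in (2.1), and define the obstacle by $g=\mathbf u_n+w$. Then (2.1) and (H2) hold. The pressure belongs to $H^s(\Gamma_C)$ for every $s<s_0$, but not to $H^{s_0}(\omega)$. Local regularity at a flat boundary gives $\mathbf u_n\in H^{1+s}(\Gamma_C)$, so (H1) holds for these $s$.

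Theorem 6.1 applies to each of these examples. Taking $s_0$ slightly above a given $s\in(0,1)$ shows that the exponent $\frac12+s$ in Theorem 4.3 cannot be increased.

The case $s_0=1$ is the Hertz pressure. For it, the supremum of the mesh-independent orders in $k$ is exactly $3/2$ with a constant penalty, and exactly $3$ with schedules (b) and (c).

## 7 Conclusion

Under (H1)–(H3), the mesh-independent order of ADMM is governed by the regularity of the contact solution and by the sum of the penalties. For $s>\frac12$ and $H^2$ displacements, a doubling rule that needs no eigenvalue reaches the discretization error in asymptotically fewer iterations than the fine-mesh value $r^*$, unless the starting gap is already exact.

The results are asymptotic, and we report no numerical experiments. Sharpness is proved for admissible schedules only. Floating bodies, curved contact surfaces, and contact sets reaching the edge of $\Gamma_C$ are not covered.
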